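# Online Learning with Hints That Cannot Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization over a strongly convex ball, hints that are weakly correlated with the costs reduce the regret from $O(\sqrt T)$ to $O(\log T)$. Known algorithms tolerate bad hints only in the sense that their regret remains $O(\sqrt T)$. Can a player use hints and still be sure of doing as well as if it had ignored them?

We show that any algorithm can be modified to obtain logarithmic regret from good hints, while its loss on every input increases by at most a prescribed $\epsilon$. This follows from a procedure that combines two algorithms with an overhead independent of $T$. The overhead is optimal on the Euclidean ball, and such a procedure exists only in strongly convex spaces. On the Euclidean ball we also determine, up to constants and for all $\epsilon\ge0$, the best regret with $B$ bad hints that is compatible with worst-case regret $\sqrt T+\epsilon$. At $\epsilon=0$ even perfect hints are useless, yet $\epsilon=e^{-\log^2T}$ already allows logarithmic regret.

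## 1 Introduction

In online linear optimization (Zinkevich, 2003), an algorithm repeatedly picks a point $x_t$ in a convex set, observes a cost vector $c_t$, and pays $\langle c_t,x_t\rangle$. Its regret compares the total payment with that of the best fixed point. On the Euclidean unit ball, with costs of norm at most one, the minimax regret over $T$ steps is exactly $\sqrt T$ (Abernethy et al., 2008).

Hazan and Megiddo (2007) and Dekel et al. (2017) showed that the regret becomes logarithmic if a direction correlated with $c_t$ is announced in advance. Bhaskara, Cutkosky, Kumar and Purohit (2020a) allowed $B$ of these hints to fall below a correlation threshold $\alpha$, and obtained regret $O(\frac{1+\sqrt B}{\alpha}\log T)$. For known $\alpha$, they later improved this to $O(\sqrt{B\log T/\alpha}+\log T/\alpha)$ (Bhaskara et al., 2020b), the best published bound we know of.

One motivation for their work is that a player should not be worse off for having used hints. On the ball, their algorithms ensure this only at the level of the worst-case rate. A player who already has a good algorithm may lose its leading constant, its adaptivity, and its performance on the actual input by switching.

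Without constraints there is no such difficulty. The reduction of Cutkosky (2019), which Bhaskara et al. (2020a) use in the unconstrained setting, adds a multiple of the hint to the output of any algorithm and increases its loss by at most $\epsilon$. Its constrained version retains only twice the original regret bound. The obstacle is that the original algorithm may play on the boundary, where there is no room to add anything.

General methods for combining algorithms do not remove this obstacle. One can stay within a constant of one algorithm, but only by conceding order $\sqrt{T\log T}$ to the other (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011; Sani et al., 2014). This erases the benefit of the hints. The combiners of Bhaskara et al. (2020b) lose a multiplicative factor.

In combinatorial online algorithms with predictions, the corresponding issue is the trade-off between consistency and robustness (Lykouris and Vassilvitskii, 2018; Wei and Zhang, 2020). Cutkosky et al. (2022) study such a trade-off for a guess of the best action in stochastic linear bandits. To our knowledge, it has not been studied for directional hints.

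**Formulation.** An algorithm is *$\epsilon$-safe* for a baseline if, on every sequence of costs and hints, its total loss exceeds the baseline's by at most $\epsilon$. On the Euclidean ball, it is *$\epsilon$-robust* if its regret is always at most $\sqrt T+\epsilon$. We ask how small the regret of such algorithms can be when at most $B$ hints are bad.

**Our results.** Write $L(x)=\ln(e+x)$ and $n=B/\alpha$, and consider the Euclidean ball for now. Given any two algorithms, we construct one that is $\epsilon$-safe for the first and loses at most
$$
O\left(\frac1\alpha L\Big(\frac1{\alpha\epsilon}\Big)+\sqrt{n\,L(n/\epsilon^2)}\right)
$$
to the second (Theorem 3.1). The bound does not depend on $T$, and the construction knows neither $\alpha$ nor $B$. In particular, for fixed $\alpha$, one algorithm is within an *additive constant* of minimax optimal both when the hints are arbitrary and when they are all good.

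The overhead is optimal for all $\epsilon$ below an absolute constant (Theorem 4.1). The construction works in every strongly convex space, and we show that no other space admits a bounded overhead (Theorem 4.4).

As a consequence, every baseline has a $1$-safe version with regret
$$
O\Big(\sqrt{n\,L(n)}+\tfrac1\alpha L(\alpha^2T+1/\alpha)\Big)
$$
(Theorem 3.6). Besides being safe, this replaces the $\log T$ under the square root in the bound of Bhaskara et al. (2020b) by $\log n$, and it does not need to know $\alpha$.

Finally, we determine the optimal regret of $\epsilon$-robust algorithms up to absolute constants, jointly in $T,\alpha,B$ and $\epsilon$ (Theorem 5.1). For constant $\alpha\le1/2$ and $B\le T$, some cases are as follows.

| Worst-case regret allowed | Best regret with at most $B$ bad hints |
|---|---|
| $\sqrt T$ | $\sqrt T$, even if $B=0$ |
| $\sqrt T+e^{-k}$, with $1\le k\le T$ and $B=0$ | $\Theta(\log T+\sqrt k)$ |
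| $\sqrt T+1$ | $\Theta\big(\log T+\sqrt{B\,L(\min\{B,T/B\})}\big)$ |
| $\sqrt T+\sqrt{1+B}$ or more | $\Theta(\log T+\sqrt B)$ |

## 2 Preliminaries

We use the model of Bhaskara et al. (2020a). Let $\mathbb B$ be a reflexive real Banach space with unit ball $\mathbb K$ and dual norm $\|\cdot\|_*$. Except in Section 4.3, $\mathbb B$ is *$\mu$-strongly convex*. This means that $\varphi=\frac12\|\cdot\|^2$ satisfies
$$
\varphi(y)\ge\varphi(x)+\langle g,y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad\text{for all }x,y\text{ and }g\in\partial\varphi(x).
$$
Necessarily $\mu\le1$, and Hilbert spaces have $\mu=1$.

At step $t$ the algorithm sees a hint $h_t\in\mathbb K$, plays $x_t\in\mathbb K$, and then sees a cost with $\|c_t\|_*\le1$. We write
$$
a_t=\langle c_t,h_t\rangle,\qquad z_t=\sum_{s\le t}c_s,\qquad V_t=\sum_{s\le t}\|c_s\|_*^2,\qquad \mathrm{loss}_t=\sum_{s\le t}\langle c_s,x_s\rangle .
$$
The regret against $u$ is $\mathcal R(u)=\mathrm{loss}_T-\langle z_T,u\rangle$. The regret is $\mathcal R=\max_{u\in\mathbb K}\mathcal R(u)=\mathrm{loss}_T+\|z_T\|_*$.

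For $\alpha\in(0,1]$, a hint is *good* if $a_t\ge\alpha\|c_t\|_*^2$ and *bad* otherwise. We measure the total shortfall by
$$
N=N_\alpha=\frac1\alpha\sum_{t\le T}\nu_t,\qquad\text{where }\nu_t=(\alpha\|c_t\|_*^2-a_t)_+ .
$$
If at most $B$ hints are bad, then $N\le2n$, where $n=B/\alpha$.

All implied constants are absolute. We freely use that $L\ge1$, that $L(x+y)$ and $L(xy)$ are at most $L(x)+L(y)$, and that $L(Cx^k)=\Theta(L(x))$ for fixed $C,k>0$.

We need two standard facts. First, for $b,v\in\mathbb K$ and $w\in[0,1]$,
$$
\|(1-w)b+wv\|\le1-\tfrac\mu2w(1-w)\|v-b\|^2. \tag{1}
$$
Indeed, strong convexity at $x=(1-w)b+wv$ gives $\varphi(x)\le\frac12-\frac\mu2w(1-w)\|v-b\|^2$, and $\|x\|\le\frac12+\varphi(x)$.

Second, let OGD denote adaptive gradient ascent on $[0,1]$. It starts at $\theta_1=0$. After a gain $g_t\in\mathbb R$, it sets $\theta_{t+1}$ to the projection of $\theta_t+g_t/\sqrt{2\sum_{s\le t}g_s^2}$ onto $[0,1]$, with $0/0=0$. Its regret bound (see Orabona, 2019), applied to the comparators $0$ and $1$, says that for every sequence and every $t$,
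$$
\sum_{s\le t}\theta_sg_s\ge\Big(\sum_{s\le t}g_s\Big)_+-\sqrt{2\sum_{s\le t}g_s^2}. \tag{2}
$$

## 3 Safe Learning with Imperfect Hints

Suppose that before each play, a baseline proposes a point $b_t\in\mathbb K$ and a second algorithm proposes $v_t\in\mathbb K$. We assume nothing else about these points.

**Theorem 3.1.** *For every $\epsilon>0$, Algorithm 1 plays in $\mathbb K$ and satisfies, on every input and for all $T$ and $\alpha\in(0,1]$,*
$$
\sum_{t\le T}\langle c_t,x_t-b_t\rangle\le\epsilon,\qquad
\sum_{t\le T}\langle c_t,x_t-v_t\rangle\le O\left(\frac1{\mu\alpha}L\Big(\frac1{\mu\alpha\epsilon}\Big)+\sqrt{N\,L(N/\epsilon^2)}\right).
$$

The algorithm is deterministic and knows only $\epsilon$ and $\mu$. In Euclidean $\mathbb R^d$ it adds $O(d)$ time per step.

**Outline of the algorithm.** We keep an account $S$, consisting of a small initial grant plus our savings relative to the baseline. The second algorithm receives weight $w=1-e^{-S/r}$, which is small enough that the account is never emptied. This is the two-expert aggregating rule of Vovk (1990) written in terms of savings, and it is close to the rule of Sani et al. (2014).

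Mixing in this way costs a variance term whenever the two proposals disagree. By (1), disagreement also puts the mixture strictly inside the ball. We use this room to move against the hint, and the resulting gain pays for the variance. The gain is credited to the second algorithm, so that it raises $w$. The scale $r$ is found by doubling.

> **Algorithm 1** (Safe combination)
>
> Run epochs with $r=16,32,64,\dots$, and let $G(r)=r\,L(r/\epsilon)$. Each epoch starts with a fresh copy of OGD and the grant $S_0=\frac14\min\{r,\epsilon^2/r\}$. At step $t$ of the epoch:
>
> 1. Receive $h_t,b_t,v_t$, and get $\theta_t$ from OGD.
> 2. Set $w_t=1-e^{-S_{t-1}/r}$, $\ \kappa_t=\frac\mu2(1-w_t)\|v_t-b_t\|^2$, and $\tilde v_t=v_t-\theta_t\kappa_th_t$.
> 3. Play $x_t=(1-w_t)b_t+w_t\tilde v_t$ and receive $c_t$.
> 4. Set $S_t=S_{t-1}+\langle c_t,b_t-x_t\rangle$, and send $g_t=\kappa_ta_t$ to OGD.
> 5. End the epoch if the sum of $\langle c_s,x_s-v_s\rangle$ over its steps exceeds $4G(r)$.

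The next three lemmas concern a single epoch, and their sums run over any initial segment of it. Put $\Delta_t=\|v_t-b_t\|\le2$ and $y_t=\langle c_t,b_t-\tilde v_t\rangle$, so that $S_t=S_{t-1}+w_ty_t$. Although $\tilde v_t$ may lie outside the ball, the point played does not.

**Lemma 3.2.** *At every step, $S_t>0$, $\ x_t\in\mathbb K$, $\ \kappa_t\le(1-w_t)\Delta_t$, and $|y_t|\le2\Delta_t\|c_t\|_*\le4$.*

*Proof.* Suppose $S_{t-1}>0$, so that $0<w_t<1$. The bound on $\kappa_t$ follows from $\mu\Delta_t/2\le1$, and it implies the bound on $y_t$. By (1), $\|x_t\|\le1-w_t\kappa_t+w_t\theta_t\kappa_t\le1$. Finally, $w_t\le S_{t-1}/r$, so $S_t\ge(1-4/r)S_{t-1}>0$. ∎

We next bound the cost of mixing. The factor $1-w_t$ in the last sum is essential, because it matches the factor in $\kappa_t$.

**Lemma 3.3.** $\displaystyle\sum_t(1-w_t)y_t\le3G(r)+\frac3r\sum_t(1-w_t)y_t^2.$

*Proof.* Let $w=w_t$ and $\xi=y_t/r\in[-\frac14,\frac14]$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
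$$
w_{t+1}=w+(1-w)(1-e^{-w\xi})\ge w\big(1+(1-w)(\xi-\xi^2)\big).
$$
Concavity of the logarithm, followed by $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$, gives
$$
\ln\frac{w_{t+1}}{w_t}\ge(1-w)\ln(1+\xi-\xi^2)\ge(1-w)(\xi-3\xi^2).
$$
Multiply by $r$ and sum. The left side telescopes to at most $r\ln(1/w_1)$. Using $1-e^{-u}\ge u/(1+u)$,
$$
1/w_1\le1+r/S_0=1+4\max\{1,r^2/\epsilon^2\}\le(e+r/\epsilon)^3 .
$$
Hence $r\ln(1/w_1)\le3G(r)$. ∎

**Lemma 3.4.** *If $r\ge26/(\mu\alpha)$, then $\sum_t\langle c_t,x_t-v_t\rangle\le\frac72G(r)+52N/r$.*

*Proof.* Let $Q=\sum_t(1-w_t)\Delta_t^2\|c_t\|_*^2$. By Lemma 3.2, $\sum_t(1-w_t)y_t^2\le4Q$ and $\sum_tg_t^2\le Q$. Since $a_t\ge\alpha\|c_t\|_*^2-\nu_t$ and $0\le\kappa_t\le2\mu$,
$$
\sum_tg_t\ge\frac{\mu\alpha}2(Q-4N).
$$
Now $\langle c_t,x_t-v_t\rangle=(1-w_t)y_t-\theta_tg_t$. Lemma 3.3 and (2) therefore give
$$
\sum_t\langle c_t,x_t-v_t\rangle\le3G(r)+\frac{12Q}r+\sqrt{2Q}-\frac{\mu\alpha}2(Q-4N)_+ .
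$$
Use $\sqrt{2Q}\le Q/r+r/2$, $\ r\le G(r)$, and $\mu\alpha/2\ge13/r$. The right side is then at most
$$
\tfrac72G(r)+\tfrac{13}r\big(Q-(Q-4N)_+\big)\le\tfrac72G(r)+52N/r.\qquad∎
$$

*Proof of Theorem 3.1.* Within an epoch, the excess loss over the baseline is $S_0-S_t<S_0$. Summing over powers of two, the grants total at most
$$
\frac14\Big(\sum_{r\le\epsilon}r+\sum_{r>\epsilon}\frac{\epsilon^2}r\Big)\le\epsilon .
$$
This proves the first inequality.

Each epoch contributes at most $4G(r)+2\le5G(r)$ to the second sum. If no epoch has ended, the total is at most $5G(16)$ and we are done. Otherwise, let $r$ belong to the last epoch that ended. Since $2G(u)\le G(2u)\le4G(u)$, the total is at most $10G(2r)\le40G(r)$.

By Lemma 3.4, that epoch could end only if $r<26/(\mu\alpha)$ or $r^2L(r/\epsilon)<104N$. In the first case, $G(r)\le G(26/(\mu\alpha))$. In the second case, $r\le\sqrt{104N}$, and so
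$$
G(r)^2=r^2L(r/\epsilon)^2\le104N\,L\big(\sqrt{104N}/\epsilon\big).
$$
Both cases give the stated bound. ∎

### 3.1 Safe logarithmic regret

It remains to supply good proposals $v_t$. We use the hint step of Bhaskara et al. (2020a), based on $\delta(x)=\frac12(1-\|x\|^2)$. As in Bhaskara et al. (2021), a scalar learner decides how much to trust the hint. The additional feature is that bad hints may *decrease* the regularization, down to a floor. This separates the cost of bad hints from the factor $\log T$.

> **Algorithm 2** (Proposals)
>
> Let $\gamma_t=\sqrt{(1+V_t)/\mu}$, $\ \lambda_0=\gamma_0$, and $F_t(x)=-\langle z_t,x\rangle+\lambda_t\delta(x)$. Start a separate copy of OGD. At step $t$:
>
> 1. Let $\bar x_t$ maximize $F_{t-1}$ on $\mathbb K$, and get $\theta_t$ from OGD.
> 2. Output $v_t=\bar x_t-\theta_t\delta(\bar x_t)h_t$ and receive $c_t$.
> 3. Send $a_t$ to OGD, and set $\lambda_t=\max\{\lambda_{t-1}+\theta_ta_t,\ \gamma_t\}$.

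The outputs lie in $\mathbb K$, because $u+(1-u^2)/2\le1$ for $u\in[0,1]$.

**Lemma 3.5.** *For every $\alpha\in(0,1]$, Algorithm 2 has regret $O\big(\sqrt{N/\mu}+\frac1{\mu\alpha}L(\mu\alpha^2T)\big)$.*

*Proof.* Let $H_t=\sum_{s\le t}\theta_sa_s$ and $P_t=\lambda_t-H_t$. The update gives $P_t=\max_{0\le s\le t}(\gamma_s-H_s)$, which is positive and nondecreasing.

The function $f_t(x)=-\langle c_t,x\rangle+\theta_ta_t\delta(x)$ is $2\|c_t\|_*$-Lipschitz on $\mathbb K$, and $f_t(\bar x_t)=-\langle c_t,v_t\rangle$. Since $\delta\le\frac12$, we have $F_t\le F_{t-1}+f_t+\frac12(P_t-P_{t-1})$. Also, $F_{t-1}$ is $\mu\lambda_{t-1}$-strongly concave. Hence
$$
\max_{\mathbb K}F_t\le\max_{\mathbb K}F_{t-1}-\langle c_t,v_t\rangle+\frac{P_t-P_{t-1}}2+\max_{u\ge0}\Big(2\|c_t\|_*u-\frac{\mu\lambda_{t-1}}2u^2\Big).
$$
As $\max_{\mathbb K} F_0=P_0/2$ and $\max_{\mathbb K} F_T\ge\|z_T\|_*$, summing yields
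$$
\mathcal R\le\frac{P_T}2+\sum_{t\le T}\frac{2\|c_t\|_*^2}{\mu\lambda_{t-1}}. \tag{3}
$$

By (2), $H_t\ge\alpha(V_t-N)_+-2\gamma_t$. This has two consequences. First,
$$
P_T\le3\sqrt{\frac{1+N}\mu}+\max_{u\ge0}\Big(3\sqrt{\frac u\mu}-\alpha u\Big)=3\sqrt{\frac{1+N}\mu}+\frac9{4\mu\alpha}.
$$
Second, since $\lambda_t\ge\max\{H_t,\gamma_t\}$, we have $3\lambda_t\ge\alpha(V_t-N)_+$.

Split the sum in (3) at $V^*=2N+2/(\mu\alpha^2)$. On steps with $V_t\le V^*$, use $\lambda_{t-1}\ge\sqrt{V_t/\mu}$. These steps contribute at most $4\sqrt{V^*/\mu}$.

On the remaining steps, if any, $V_{t-1}-N\ge V_t/2$, so $\lambda_{t-1}\ge\alpha V_t/6$. These contribute at most $\frac{12}{\mu\alpha}(1+\ln(T/V^*))$. Adding the three bounds proves the lemma. ∎

Passing these proposals to Algorithm 1, we obtain the following from Theorem 3.1 and Lemma 3.5.

**Theorem 3.6.** *For every baseline and every $\epsilon>0$, there is an $\epsilon$-safe algorithm whose regret, for all $T$ and $\alpha\in(0,1]$, is*
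$$
O\left(\sqrt{N/\mu}+\sqrt{N\,L(N/\epsilon^2)}+\frac1{\mu\alpha}L\Big(\mu\alpha^2T+\frac1{\mu\alpha\epsilon}\Big)\right).
$$

### 3.2 Safe optimistic bounds

In a Hilbert space, let $Z=\sum_t(\|c_t-h_t\|^2-\|h_t\|^2)_+$. Bhaskara et al. (2020a) obtain the optimistic bound $O(\sqrt{1+Z}\,\log(1+T))$. Expanding the square shows that $Z=N_{1/2}$, so we get a smaller bound together with safety.

**Corollary 3.7.** *On the unit ball of a Hilbert space, every baseline has a $1$-safe version with regret $O(\sqrt{Z\,L(Z)}+L(T))$.*

## 4 Lower Bounds

We now show that the overhead in Theorem 3.1 cannot be improved. It suffices to consider deterministic algorithms, since replacing random plays by their means preserves expected losses on every fixed input. A sequence can always be extended by zero costs, which adds neither regret nor bad hints.

Until Section 4.3 we work in Euclidean space of dimension at least two. Let $e_1,e_2$ be orthonormal, let $\alpha\in(0,\frac12]$, and put $\beta=\sqrt{1-\alpha^2}$.

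**Theorem 4.1.** *Let $0<\epsilon\le10^{-3}$ and let $B\ge0$ be an integer. There are points $b,v\in\mathbb K$ such that every algorithm that is $\epsilon$-safe for the constant baseline $b$ has*
$$
\mathcal R(v)=\Omega\left(\frac1\alpha L\Big(\frac1{\alpha\epsilon}\Big)+\sqrt{n\,L(n/\epsilon^2)}\right)
$$
*on some sequence with at most $B$ bad hints and length $O\big(n+\alpha^{-2}L(1/(\alpha\epsilon))\big)$.*

The proof uses two elementary facts.

**(F1)** *For integers $1\le k\le j$, a sum of $j$ independent uniform signs is at least $\sqrt{jk/8}$ with probability at least $(3/32)^k$.* To see this, split the signs into $k$ blocks of size at least $j/(2k)$. By the Paley–Zygmund inequality and symmetry, a block of size $i$ sums to at least $\sqrt i/2$ with probability at least $3/32$.

**(F2)** *On a finite probability space, suppose $X\le\epsilon$ and $\mathbb EX\ge0$. Then every event of probability at least $q$ contains an outcome with $X\ge-\epsilon/q$.* Otherwise the mean would be negative.

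### 4.1 All hints are good

Part (a) below is a version of the known logarithmic lower bound for curved sets (Huang et al., 2017). We prove it because we need constants that are uniform in $\alpha$.

**Lemma 4.2.**

*(a) Every algorithm has regret $\Omega(\min\{\sqrt T,L(\alpha^2T)/\alpha\})$ on some sequence of length $T$ with no bad hints.*

*(b) Let $b=-e_1$ and $v=-(4e_1+e_2)/\sqrt{17}$, and let $k\ge1$ be an integer. Every algorithm that is $\epsilon$-safe for $b$ has $\mathcal R(v)\ge\frac k{33\alpha}-11^k\epsilon$ on some sequence of length $\lceil k/\alpha^2\rceil$ with no bad hints.*

*Proof.* (a) Take $h_t=z_{t-1}/\|z_{t-1}\|$, with $h_1=e_1$. Set $c_t=\alpha h_t+\beta\omega_t$, where $\omega_t$ is a unit vector orthogonal to $h_t$ with $\langle\omega_t,x_t\rangle\ge0$. Every hint is good, and every loss is at least $-\alpha$.

The norms $s_t=\|z_t\|$ satisfy $s_t^2=(s_{t-1}+\alpha)^2+\beta^2$. By induction, $s_t\le\alpha t+\sqrt t$. Thus
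$$
\mathcal R\ge s_T-\alpha T=\sum_{t\le T}\frac{\beta^2}{s_t+s_{t-1}+\alpha}\ge\frac38\sum_{t\le T}\frac1{\alpha t+\sqrt t}.
$$
Splitting the sum at $t=\alpha^{-2}$ gives the claim.

(b) For $m=\lceil k/\alpha^2\rceil$ steps, take $h_t=e_1$ and $c_t=\alpha e_1\pm\beta e_2$ with independent uniform signs. Let $X=\mathcal R(b)$. Then $X\le\epsilon$, and $\mathbb EX\ge0$ because $b$ minimizes the mean cost.

Since $k\ge\frac45\alpha^2m$, (F1) shows that $\langle z_m,e_2\rangle\ge\beta\sqrt{mk/8}\ge\alpha m/4$ with probability at least $11^{-k}$. On this event,
$$
\mathcal R(v)=X+\langle z_m,b-v\rangle\ge X+\Big(\frac{\sqrt{17}}4-1\Big)\alpha m\ge X+\frac k{33\alpha}.
$$
Now apply (F2). ∎

### 4.2 Bad hints cancel the good ones

One bad hint can cancel the correlation of $1/\alpha$ good ones. Hence $B$ bad hints can make about $n$ steps uninformative.

**Lemma 4.3.** *Let $1\le m\le n/2$ be an integer and let $\eta>0$. Suppose an algorithm has $\mathrm{loss}_m\le\eta$ on every input. Then on some sequence of length $m$ with at most $B$ bad hints,*
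$$
\mathcal R=\Omega\Big(\sqrt{m\min\{m,L(m/\eta^2)\}}\Big).
$$
*If $\eta\le\sqrt m/320$, the same holds for $\mathcal R(-e_2)$.*

*Proof.* Let $h_t=e_1$. Mark each step independently with probability $p=\alpha/(1+\alpha)$. A marked step has cost $-e_1$, and an unmarked step has cost $\alpha e_1\pm\beta e_2$ with a uniform sign. After the $B$th marked step, replace all costs by zero. At most $B$ hints are bad. Each cost has conditional mean zero, so $\mathbb E\,\mathrm{loss}_m=0$.

We have $pm\le\min\{B/2,m/3\}$. By Markov's inequality, fewer than $\min\{B,m/2\}$ steps are marked with probability at least $1/3$. Condition on such a pattern of marks and apply (F1) to the signs. For integers $1\le k\le\lceil m/2\rceil$, this gives
$$
\Pr\big[\langle z_m,e_2\rangle\ge\sqrt{mk}/5\big]\ge\tfrac13(3/32)^k\ge32^{-k}.
$$

Taking $k=1$ shows $\mathbb E\mathcal R=\mathbb E\|z_m\|\ge\sqrt m/160$. This suffices when $\eta>\sqrt m/320$.

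Otherwise, take the largest $k\le\lceil m/2\rceil$ with $32^k\eta\le\sqrt m/10$. Then $k\ge1$ and $k=\Omega(\min\{m,L(m/\eta^2)\})$. By (F2), some outcome has
$$
\mathcal R(-e_2)=\mathrm{loss}_m+\langle z_m,e_2\rangle\ge-32^k\eta+\sqrt{mk}/5\ge\sqrt{mk}/10.\qquad∎
$$

*Proof of Theorem 4.1.* It is enough to obtain the larger of the two terms. For the first, apply Lemma 4.2(b) with the largest $k$ satisfying $11^k\epsilon\le1/(66\alpha)$. Then $k\ge1$, $\ k=\Theta(L(1/(\alpha\epsilon)))$, and $\mathcal R(v)\ge k/(66\alpha)$.

For the second, assume $B\ge1$ and put $\Lambda=L(n/\epsilon^2)$. If $\Lambda\le n$, take $b=0$ and $v=-e_2$, and apply Lemma 4.3 with $m=\lfloor n/2\rfloor$ and $\eta=\epsilon$. If $\Lambda>n$, then
$$
\Lambda\le\ln n+L(\epsilon^{-2})\le\Lambda/2+L(\epsilon^{-2}).
$$
In that case $\sqrt{n\Lambda}\le\Lambda\le2L(\epsilon^{-2})$, which is at most a constant times the first term. ∎

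Together with Lemma 4.2(a), this shows that Theorem 3.6 is also tight for a worst-case baseline, once $T$ exceeds the length bound in Theorem 4.1.

### 4.3 Strong convexity is necessary

With $\epsilon=1/\mu$ and hints that are all good for $\alpha=1/3$, Theorem 3.1 stays within $O(1/\mu)$ of both proposals. The converse holds in every space.

**Theorem 4.4.** *Let $\mathbb B$ be any reflexive Banach space and let $R\ge0$. Suppose that for all $b,v\in\mathbb K$, some algorithm has $\max\{\mathcal R(b),\mathcal R(v)\}\le R$ on every sequence whose hints are all good for $\alpha=1/3$. Then $\mathbb B$ is $\mu$-strongly convex with $\mu=\Omega(1/(1+R))$.*

*Proof.* Fix unit vectors $f,g\in\mathbb B^*$ and $0<\tau\le1/8$. Let $\Gamma=\|f+\tau g\|_*+\|f-\tau g\|_*-2$. Use a constant hint $h\in\mathbb K$ with $\langle f,h\rangle=1$, and costs $c_t=\frac23(f+\xi_tg/2)$ with $\xi_t=\pm1$. Then $\|c_t\|_*\le1$ and $a_t\ge1/3$, so all hints are good.

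Let $P_\pm$ be the law under which the signs are independent with mean $\pm2\tau$. Let $b$ and $v$ minimize $f+\tau g$ and $f-\tau g$ on $\mathbb K$, respectively. Under $P_\pm$, playing $x$ has expected one-step regret
$$
\ell_\pm(x)=\tfrac23\big(\langle f\pm\tau g,x\rangle+\|f\pm\tau g\|_*\big)\ge0
$$
against the corresponding minimizer. For every $x\in\mathbb K$, we have $\ell_+(x)+\ell_-(x)\ge\frac23\Gamma$.

The relative entropy per step is $2\tau\ln\frac{1+2\tau}{1-2\tau}\le11\tau^2$. By Pinsker's inequality, before each of the first $m=\lceil1/(22\tau^2)\rceil$ plays, the two laws of the history are within total variation $1/2$. Hence $\mathbb E_+\ell_+(x_t)+\mathbb E_-\ell_-(x_t)\ge\Gamma/3$ for $t\le m$. Summing gives $2R\ge m\Gamma/3$, so $\Gamma\le132R\tau^2$.

For $\tau>1/8$ we trivially have $\Gamma\le2\tau\le16\tau^2$. With $A=132R+16$, homogeneity therefore gives, for all $f\ne0$ and all $g$,
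$$
s:=\tfrac12(\|f+g\|_*+\|f-g\|_*)\le\|f\|_*+\frac{A\|g\|_*^2}{2\|f\|_*}.
$$

The rest is the classical duality between smoothness and convexity (see Ball et al., 1994). If $\|g\|_*<\|f\|_*$, then $s\le2\|f\|_*$, so $s^2-\|f\|_*^2\le\frac32A\|g\|_*^2$. Otherwise $s^2\le4\|g\|_*^2$. In either case,
$$
\tfrac12(\|f+g\|_*^2+\|f-g\|_*^2)\le s^2+\|g\|_*^2\le\|f\|_*^2+2A\|g\|_*^2 .
$$
The Fenchel–Young inequality for the pairs $(f\pm g,x\pm y)$ now gives
$$
\varphi(x+y)+\varphi(x-y)\ge\sup_{f,g}\big(2\langle f,x\rangle+2\langle g,y\rangle-\|f\|_*^2-2A\|g\|_*^2\big)=2\varphi(x)+\frac{\|y\|^2}{2A}.
$$
Apply this at the midpoint of two points $u,u'$. For $\zeta\in\partial\varphi(u)$,
$$
\varphi(u')\ge2\varphi\Big(\frac{u+u'}2\Big)-\varphi(u)+\frac{\|u'-u\|^2}{8A}\ge\varphi(u)+\langle\zeta,u'-u\rangle+\frac{\|u'-u\|^2}{8A}.
$$
So we may take $\mu=1/(4A)$. ∎

## 5 Robust Learning with Imperfect Hints

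We now protect only the worst-case regret, rather than the loss of a particular baseline. We work on the Euclidean ball in dimension at least three, with $T$ known. Let $R^*(T,\alpha,B,\epsilon)$ be the infimum, over $\epsilon$-robust algorithms, of the worst regret on sequences with at most $B$ bad hints.

**Theorem 5.1.** *For all integers $T\ge1$ and $B\ge0$, all $\alpha\in(0,\frac12]$, and all $\epsilon>0$,*
$$
R^*=\Theta\left(\min\left\{\sqrt T,\ \ \frac{L(\alpha^2T)}\alpha+\sqrt{\frac{L(1/\epsilon)}\alpha}+\sqrt{n\,L\Big(\min\Big\{\frac n{\epsilon^2},\frac Tn\Big\}\Big)}\right\}\right),
$$
*where $n=B/\alpha$ and the last term is zero if $B=0$. For $\epsilon=0$, we have $R^*=\sqrt T$ exactly.*

Our baseline is a variant of the minimax strategy of Abernethy et al. (2008):
$$
b_t=-\frac{z_{t-1}}{\Psi_{t-1}},\qquad\text{where }\Psi_t=\sqrt{\|z_t\|^2+T-V_t}.
$$
Since $\Psi_t^2=\Psi_{t-1}^2+2\langle z_{t-1},c_t\rangle$, concavity of the square root gives $\Psi_t\le\Psi_{t-1}-\langle c_t,b_t\rangle$. Hence, for every $\tau\le T$,
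$$
\sum_{t>\tau}\langle c_t,b_t\rangle+\|z_T\|\le\Psi_\tau. \tag{4}
$$
In particular, this baseline has regret at most $\Psi_0=\sqrt T$.

Applying Theorem 3.6 directly to this baseline is not always optimal. Instead, we first earn a larger safety budget from two sources. One is betting on the hints, as in coin betting (Orabona and Pál, 2016). The other is the adversary itself, which concedes some worst-case regret whenever $\|z_t\|^2$ departs from $V_t$. Until one of these sources pays, $\|z_t\|$ and the regret both stay small.

*Proof of the upper bound.* The case $\epsilon=0$ follows from (4), so let $\epsilon>0$. Put
$$
\rho=\max\{1/\alpha,\sqrt n\},\qquad M=\sqrt{17\rho^2+4L(1/\epsilon)/\alpha},\qquad\epsilon_1=\frac{\rho^4}{18T^{3/2}}.
$$
The quantity $M+1$ is at most a constant times the three-term sum in the theorem. If $M+1>\sqrt T/2$, playing the baseline therefore suffices. Assume $M+1\le\sqrt T/2$, so that $\rho^2\le T$ and $\epsilon_1\le\rho$.

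**The algorithm.** Start with $W_0=\epsilon$. In the first phase, play and update
$$
x_t=-\frac{z_{t-1}}{\sqrt T}-\frac{W_{t-1}}{2(1+W_{t-1})}h_t,\qquad W_t=W_{t-1}\Big(1+\frac{a_t}{2(1+W_{t-1})}\Big)>0 .
$$
During this phase,
$$
\mathrm{loss}_t=\frac{V_t-\|z_t\|^2}{2\sqrt T}+\epsilon-W_t. \tag{5}
$$
Define the budget $\sigma_t=\sqrt T+\epsilon-\mathrm{loss}_t-\Psi_t$. Substituting (5) gives
$$
\sigma_t=W_t+\frac{(\Psi_t-\sqrt T)^2}{2\sqrt T}>0. \tag{6}
$$
End the phase at the first time $\tau\ge0$ at which $\sigma_\tau\ge\epsilon_1$, or $\|z_\tau\|>\sqrt T/2$, or $\tau=T$. All plays up to this time lie in $\mathbb K$. On the remaining steps, start the algorithm of Theorem 3.6 with baseline $b_t$ and safety parameter $\sigma_\tau$.

**Robustness.** By safety and (4), on every input $\mathcal R\le\mathrm{loss}_\tau+\sigma_\tau+\Psi_\tau=\sqrt T+\epsilon$.

**The first phase.** Suppose that at most $B$ hints are bad. Let $\psi(W)=W+\ln W$ and $u=a_t/(2(1+W_{t-1}))$. We have $\ln(1+u)\ge u/2$ on $[0,\frac12]$ and $\ln(1+u)\ge2u$ on $[-\frac12,0]$. Therefore
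$$
\psi(W_t)-\psi(W_{t-1})=W_{t-1}u+\ln(1+u)\ge\min\{a_t/4,a_t\}\ge\tfrac\alpha4\|c_t\|^2-\nu_t .
$$
For $t<\tau$, (6) gives $W_t<\epsilon_1\le\rho$, so $\psi(W_t)-\psi(W_0)\le2\rho+L(1/\epsilon)$. Since $N\le2\rho^2$, it follows that
$$
V_t\le4N+\tfrac4\alpha\big(2\rho+L(1/\epsilon)\big)\le M^2-\rho^2 .
$$
We also have $\|z_t\|^2-V_t<\rho^2$. Otherwise $\Psi_t-\sqrt T\ge\rho^2/(3\sqrt T)$, and (6) would give $\sigma_t\ge\epsilon_1$.

Thus $\|z_t\|\le M$ and $V_t\le M^2$ for all $t<\tau$. Consequently $\|z_\tau\|\le M+1\le\sqrt T/2$, so the second stopping condition does not occur. If $\tau\ge1$, then $\epsilon<\epsilon_1\le M$, and (5) bounds the regret of the first phase by
$$
\frac{V_\tau}{2\sqrt T}+\epsilon+\|z_\tau\|=O(M).
$$

**The second phase.** If $\tau<T$, then $\sigma_\tau\ge\max\{\epsilon,\epsilon_1\}$. Indeed, either $\tau=0$ and $\sigma_0=\epsilon\ge\epsilon_1$, or $\sigma_\tau\ge\epsilon_1>\epsilon$. Since $\rho/\epsilon_1=18(T/\rho^2)^{3/2}$,
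$$
\frac1{\alpha\sigma_\tau}\le18(\alpha^2T)^{3/2},\qquad\frac n{\sigma_\tau^2}\le\min\Big\{\frac n{\epsilon^2},\,324\Big(\frac Tn\Big)^3\Big\}.
$$
By Theorem 3.6, the regret of this phase is at most a constant times the sum of the first and third terms in the theorem. The total regret is at most the sum of the regrets of the two phases. ∎

*Proof of the lower bound.* Fix an $\epsilon$-robust algorithm. After any $t$ steps, the adversary can continue with unit costs orthogonal to the current sum, signed so that the losses are nonnegative. Hence, on every input,
$$
\mathrm{loss}_t\le\epsilon+\sqrt T-\sqrt{\|z_t\|^2+T-t}. \tag{7}
$$
It suffices to obtain each of the three terms separately, capped at $\sqrt T$. The first is Lemma 4.2(a).

**The second term.** Choose a unit hint $h_t$ orthogonal to $z_{t-1}$. Then choose a unit vector $\omega_t$ orthogonal to both, with $\langle\omega_t,x_t\rangle\ge0$. Set $c_t=\alpha h_t+\sqrt{1-\alpha^2}\,\omega_t$. All hints are good, and $\|z_t\|^2=t$.

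Let $U_t=\epsilon-\mathrm{loss}_t$. Had the cost at step $t$ been $-h_t$, we would still have had $\|z_t\|^2=t$. Applying (7) to that alternative gives $-\langle h_t,x_t\rangle\le U_{t-1}$. On the actual sequence, therefore, $U_t\le(1+\alpha)U_{t-1}$. Stopping after $t\le T$ steps gives
$$
\mathcal R\ge\sqrt t-\epsilon e^{\alpha t}.
$$

For $\epsilon=0$, take $t=T$ to get $\mathcal R\ge\sqrt T$. For $0<\epsilon\le1$, take $t=\min\{T,\lfloor\ln(1/\epsilon)/\alpha\rfloor\}$, and for $\epsilon>1$ take $t=0$. In both of these cases $\mathcal R\ge\sqrt t-1$. This is the capped second term up to an additive $O(\min\{\sqrt T,1/\alpha\})$, which the first term covers.

**The third term.** Let $B\ge1$ and $m=\min\{T,\lfloor n/2\rfloor\}$. By (7), Lemma 4.3 applies with $\eta=\epsilon+m/\sqrt T$. If $m=T$, it gives regret $\Omega(\sqrt T)$.

Otherwise $m\ge n/4$, and $m/\eta^2\ge\frac1{16}\min\{n/\epsilon^2,T/n\}$. With $\Lambda=L(\min\{n/\epsilon^2,T/n\})$, the regret is then $\Omega(\sqrt{n\min\{n,\Lambda\}})$. This is the third term unless $\Lambda>n$. In that case
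$$
\sqrt{n\Lambda}\le L(T)\le L(\alpha^2T)+L(\alpha^{-2})=O\big(L(\alpha^2T)/\alpha\big),
$$
and the first term covers it. ∎

**Remark.** The argument for the second term also works for $\alpha=1$. Thus an algorithm with worst-case regret exactly $\sqrt T$ suffers that regret on a sequence with $h_t=c_t$ for all $t$.

The two-phase algorithm uses $\alpha$ and $B$ to set its threshold. This knowledge is unnecessary when $\epsilon\ge1/T$ and $n+\alpha^{-2}\le T^{0.99}$. In that range $L(\alpha^2T)$ and $L(T/n)$ are both $\Omega(\log T)$, so Theorem 3.6 with the minimax baseline already matches Theorem 5.1.

## 6 Conclusions

On a strongly convex ball, hints can be added to any algorithm at an additive risk of $\epsilon$, because the gain from a good hint pays for the cost of hedging between two algorithms. We determined the price of this guarantee on the Euclidean ball, along with the price of protecting only the minimax regret. Two questions remain open. One is to find the leading constants in Theorem 5.1. The other is whether its whole range can be attained without knowing $\alpha$ and $B$.
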